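\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\St}{\mathbb S}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\g}{\gamma}
\newcommand{\e}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\bP}{\bar P}
\newcommand{\hG}{\hat G}
\newcommand{\hM}{\hat M}
\newcommand{\lus}{\lambda_{\mathrm{US}}}
\newcommand{\lbff}{\lambda_{\mathrm{BFF}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\err}{\operatorname{err}}

\title{When Borrowing From the Future Beats Double Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
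\maketitle

\begin{abstract}
The borrowing from the future (BFF) algorithm of Zhu, Izzo and Ying replaces the second sample in Bellman residual minimization by a later increment of the same trajectory. That increment comes from a different action, and existing analyses treat the mismatch as an error. We ask whether it can make BFF faster than exact double sampling. For tabular problems in which random actions generate a symmetric random walk, we prove that BFF converges at exactly the rate of a problem with one state in two settings: affine feedback on any finite abelian group, and arbitrary policies on a cycle with small steps. Exact double sampling is strictly slower unless the policy preserves the uniform distribution. In goal-reaching tasks with $n$ states it loses a factor of order $n$, which is the most possible. On a two-action control problem, the stochastic BFF algorithm needs $n\,\mathrm{polylog}\,n$ updates, while double sampling needs order $n^2$ or more. Outside the two settings BFF can be unstable.
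\end{abstract}

\section{Introduction}

\paragraph{Background}
An unbiased gradient of the squared Bellman residual uses two independent transitions out of one state-action pair \cite{baird}. Following \cite{ziy}, we call the resulting method uncorrelated sampling (US). A trajectory supplies only one such transition. Sample-cloning (SC) uses it twice. BFF \cite{zy,ziy} builds the second one by translating the next increment of the trajectory back to the current state. The theory in both papers bounds the distance between BFF and US, so the best conclusion it can reach is that BFF does almost as well as US.

One experiment in \cite{ziy} does not fit this picture. On CartPole, BFF learns faster than SC. But the transitions of CartPole are deterministic, so there SC \emph{is} US. The approximation did better than the algorithm it approximates. The increment that BFF borrows is driven by the next action, not by the action being evaluated, which leads to our question:
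\begin{quote}
\emph{Can a second sample generated by the wrong action be better than an exact one, and by how much?}
\end{quote}

\paragraph{Contributions}
We answer this for the tabular algorithm with $n$ states and $N$ actions, when uniformly random actions generate a random walk. Let $\lam_0$ be the convergence rate of either method on a problem with $N$ actions and a single state.
\begin{itemize}
\item The rate of US lies between $\lam_0/n$ and $\lam_0$. It equals $\lam_0$ only when the policy preserves the uniform distribution, and it is of order $\lam_0/n$ when the policy reaches a goal within the horizon (Theorem \ref{thm:bench}).
\item If the random walk is symmetric, the rate of BFF is exactly $\lam_0$ for every affine closed loop, in any dimension and at any discount factor (Theorem \ref{thm:affine}). It is also exactly $\lam_0$ for every policy on a cycle with small steps (Theorem \ref{thm:cycle}).
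\item The gain survives sampling noise. On a hypercube with two actions, BFF needs $n\,\mathrm{polylog}\,n$ updates, while US needs more than $n^2/8$ (Theorem \ref{thm:cube}).
\item Symmetry cannot be dropped, and it is not sufficient by itself (Proposition \ref{prop:unstable}).
\end{itemize}
The rates are global for evaluation and local for control. We do not claim that they explain the CartPole experiment, which uses a neural network and an adaptive behavior policy.

\section{Models and key ideas}

\subsection{Discrete state space}

BFF adds and subtracts states, so let $\St$ be a finite abelian group of order $n$. The action set $\A$ has $N\ge2$ elements, the transition matrices are $P^a$, the reward is $r(s,a)$, and $\g\in(0,1)$. The behavior policy is uniform, as in the continuous-state control test of \cite{ziy}. We assume throughout that it generates a random walk:
\begin{equation}\label{eq:walk}
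\bP(s,s'):=\frac1N\sum_aP^a(s,s')=p(s'-s)
\end{equation}
for some distribution $p$. This holds whenever the law of the increment depends only on the action, as in both synthetic models of \cite{ziy}. It also allows the effect of each action to vary with the state. The walk is \emph{symmetric} if $p(s)=p(-s)$.

\begin{algorithm}[h]
\caption{One tabular update of US or BFF \cite{ziy}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Learning rate $\eta$, table $Q$, deterministic policy $\pi$
\STATE Draw $(s,a)$ uniformly, then $s_1\sim P^a(s,\cdot)$ and $s_2\sim\bP(s_1,\cdot)$
\STATE US: draw an independent $s'\sim P^a(s,\cdot)$. \quad BFF: set $s'\gets s+(s_2-s_1)$
\STATE $j\gets r(s,a)+\g Q(s_1,\pi(s_1))-Q(s,a)$
\STATE $Q\gets Q-\eta F$, where $F=j\,(\g e_{s',\pi(s')}-e_{s,a})$
\end{algorithmic}
\end{algorithm}

Here $e_{s,a}$ is a coordinate vector, and different updates use independent draws. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are unweighted.

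\paragraph{$Q$-evaluation}
Fix $\pi$ and let $P(s,\cdot)=P^{\pi(s)}(s,\cdot)$ be its closed-loop matrix. For a table $u$ write $V(s)=u(s,\pi(s))$, and define
\[
(Gu)(s,a)=u(s,a)-\g(P^aV)(s),\qquad (\hG u)(s,a)=u(s,a)-\g(\bP V)(s).
\]
By \eqref{eq:walk}, $s_2-s_1$ has law $p$ and is independent of $(s,a,s_1)$. So in conditional expectation one update multiplies the error $u=Q-Q^\pi$ by $I-hM$ for US and by $I-h\hM$ for BFF, where
\[
h=\frac{\eta}{Nn},\qquad M=G^\top G,\qquad \hM=\hG^\top G .
\]
Averaging over several future increments, as proposed in \cite{ziy}, gives the same $\hM$. The \emph{rates} $\lus$ and $\lbff$ are the smallest real parts of the eigenvalues of $M$ and $\hM$. They are the decay exponents of the mean error in the time $t=mh$ after $m$ small steps.

\paragraph{$Q$-control}
Here $\pi$ is greedy for the current table. Suppose that $Q^*$ has a unique greedy policy. As long as $\|Q-Q^*\|_\infty$ is less than half the smallest action gap, a control update is an evaluation update for that policy. Thus $\lus$ and $\lbff$ are also the local rates for control.

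\paragraph{Why the wrong action helps}
The right factor $G$ determines the solution and is common to both methods. The left factor decides which entries are asked to absorb a residual. US passes each residual to the true successor. If the policy funnels many states into one goal, the value of the goal is held back by all of them. BFF passes residuals along the behavior walk, which is doubly stochastic and has no funnel. This removes the small eigenvalues. The difficulty is that $\hM$ is not symmetric, so its eigenvalues may be far from zero and still lie in the wrong half-plane.

\subsection{Related work}

The closest work is \cite{zy,ziy}. As far as we know, no earlier result determines the convergence rate of BFF or shows that it can exceed that of US.

The slowness of the exact residual gradient is well known. Baird \cite{baird} observed it and proposed mixing in the temporal difference (TD) update. Schoknecht and Merke \cite{sm} gave conditions under which tabular TD is faster. Sharifnassab and Sutton \cite{ss} constructed $n$-state chains whose Bellman loss has condition number at least $\g^4n^2/(1-\g)^2$. Our upper bounds on $\lus$ are of the same nature; the new point is that BFF escapes them. Lee and Yang \cite{ly} prove global convergence of a descent method for the exact tabular control residual. Scherrer \cite{scherrer} studies the choice of left factor as an oblique projection, through its effect on the fixed point. In our setting the fixed point does not change. Tabular TD has rate $1-\g$ and remains faster than both methods; our comparison is between the two residual methods.

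The proofs use two classical ideas. One is that affine maps act contractively on absolutely summable Fourier series \cite[Chapter 4]{rudin}. The other is the counting of sign changes on a circle \cite{msw,mps}. The stability of products of M-matrices, the subject of Lemma \ref{lem:cycle}, was studied in \cite{jod}; we have not found that lemma in the literature.

\section{Theoretical results}

\subsection{The one-state rate}

Let $\lam_0=\lam_0(\g,N)$ be the smaller root of
\begin{equation}\label{eq:lam0}
(1-\g-\lam)^2=N\g^2\lam .
\end{equation}
The two roots have product $(1-\g)^2$ and sum $2(1-\g)+N\g^2\le N$, and the larger one exceeds $1$. Therefore
\begin{equation}\label{eq:lam0b}
(1-\g)^2/N\le\lam_0\le(1-\g)^2 .
\end{equation}

\begin{theorem}\label{thm:bench}
The following hold for every deterministic policy.
\begin{enumerate}
\item[(a)] $\lam_0$ is an eigenvalue of $\hM$, and no eigenvalue of $\hM$ has smaller modulus. Moreover, in control, the BFF update $F$ at any table $Q$ satisfies
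\[
\|Q-Q^*\|_\infty\le\frac{N}{(1-\g)^2}\,\big\|Nn\,\E[F]\big\|_\infty .
\]
\item[(b)] $\lam_0/n\le\lus\le\lam_0$, and $\lus=\lam_0$ if and only if $P$ is doubly stochastic.
\item[(c)] If $P$ has an absorbing state, and $\tau$ is its hitting time from a uniform start, then
\[
\lam_0/\lus\ge n\,\big(\E\g^{\tau+1}\big)^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bench}. The inequality in (a) says that BFF has no plateaus: its drift per $Nn$ updates can be small only near $Q^*$, uniformly in $n$. Parts (a) and (b) give $\lbff\le\lam_0\le n\lus$, so borrowing gains at most a factor $n$. It remains to decide when $\lbff=\lam_0$.

\subsection{The exact rate of BFF}

Call the closed loop \emph{affine} if $P(s,\cdot)$ is the law of $\Phi s+\xi$, where $\Phi$ is a random endomorphism of $\St$, $\xi$ is a random element of $\St$, and the law of $(\Phi,\xi)$ does not depend on $s$. An example is a system $s_1=s+Ba+\xi$ under a linear feedback $a=Ks$.

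\begin{theorem}[Affine feedback]\label{thm:affine}
Suppose that the walk is symmetric and the closed loop is affine. Then $\lbff=\lam_0$ for every $\g\in(0,1)$. More precisely, for $0<h\le1/(N+1)$, all $m\ge0$ and all $u$,
\begin{equation}\label{eq:affine}
\|(I-h\hM)^mu\|_\infty\le2\lam_0^{-1/2}(1-h\lam_0)^m\|u\|_2 .
\end{equation}
\end{theorem}

Neither the rate nor the constant depends on $n$. Appendix \ref{app:affine} proves this with a Lyapunov function that is a weighted $\ell^1$ norm of Fourier coefficients.

In one dimension the policy needs no structure at all. On $\Z_n$ let $Tf(s)=f(s+1)$ and $\Delta=T+T^{-1}-2I$.

\begin{theorem}[Arbitrary policies on a cycle]\label{thm:cycle}
For every $n\ge3$, $N\ge2$ and $H>0$ there is $\e_0>0$ with the following property. If $\St=\Z_n$, $\bP=I+\e\Delta$, $0<\e<\e_0$ and $\g\le1-\e/H$, then $\lbff=\lam_0$ for all transition matrices with this average and all deterministic policies.
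\end{theorem}

Here $\e$ plays the role of a time step and $H$ is an arbitrary bound on the horizon in physical time. The theorem covers both a fixed discount factor and the scaling $1-\g\asymp\e$. It rests on the following fact about matrices.

\begin{lemma}\label{lem:cycle}
Let $n\ge3$, $\beta>0$, and
\[
Lf(s)=b_s^+\big(f(s+1)-f(s)\big)+b_s^-\big(f(s-1)-f(s)\big),\qquad b_s^\pm\ge0 .
\]
On functions on $\Z_n$ modulo constants, every eigenvalue of $(\beta-\Delta)(\beta-L)$ has real part greater than $\beta^2$.
\end{lemma}

Appendix \ref{app:cycle} proves both statements. The idea is that a complex eigenvector traces a polygon which always turns the same way. The real part of its eigenvalue can then be read from signed areas, in an identity from which the drift $b_s^+-b_s^-$ cancels.

By Theorem \ref{thm:bench}(b), in both settings BFF is never slower than US, and it is strictly faster unless $P$ is doubly stochastic.

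\subsection{The number of updates}

Fix $\e\in(0,1]$. Let $\St=\Z_2^d$ with $d\ge2$, so that $n=2^d$, and let $\A=\{0,1\}$. With probability $\e$ a uniformly chosen coordinate is overwritten by the action; otherwise the state does not move. Put
\[
\g=\frac d{d+\e},\qquad r(s,a)=(1-\g)\one\{(s,a)=(0,0)\}-5a,\qquad Q_0(s,a)=-5a .
\]
The optimal policy is $\pi\equiv0$. Write $\err_m=\|Q_m-Q^*\|_2/\|Q_0-Q^*\|_2$.

\begin{theorem}\label{thm:cube}
Run Algorithm \ref{alg} from $Q_0$, for control or for evaluation of $\pi$, and let $d\to\infty$.
\begin{enumerate}
\item[(a)] For BFF with $\eta=d^{-10}$, with probability $1-o(1)$ we have $\err_m=O(1/d)$ for all $nd^{14}\le m\le n^2$.
\item[(b)] For US with any $\eta\le d^{-10}$, with probability $1-o(1)$ we have $\err_m\ge1/2$ for all $m\le n^2/8$.
\item[(c)] For US in evaluation, with any $\eta\le1$, we have $\E[\err_m]\ge3/4$ for all $m\le n^2/8$.
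\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:cube}; the powers of $d$ are not optimized. The initial greedy policy is already optimal, so the separation concerns the learning of values. The borrowed sample and the exact one can be coupled to agree with probability at least $1-\e/2$, and $\e$ may be any small constant. Two residual methods can therefore be close at every step and still differ by a factor $n^{1-o(1)}$ in cost.

\section{Examples}

\subsection{The largest gain is attained}

\paragraph{Deterministic transitions}
Let $\A=\St$, $s_1=s+a$ and $\pi(s)=-s$. As in CartPole, SC and US coincide. The closed loop is affine and $\tau\le1$, so Theorems \ref{thm:bench} and \ref{thm:affine} give
\[
\g^4n\le\lbff/\lus\le n\qquad\text{for every }\g\in(0,1).
\]

\paragraph{The cycle}
Let $\A=\{\pm1\}$ and $P^a(s,s\pm1)=\e(1\pm ca)$ with $0<c\le1$, the remaining mass staying at $s$. This is a nearest-neighbor version of the controlled diffusion in \cite{ziy}. Column $s$ of $P$ sums to $1+\e c(\pi(s-1)-\pi(s+1))$. So for small $\e$, BFF is strictly faster than US for every policy that is neither constant nor alternating.

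For a goal-reaching task, take $c=1$ and change the dynamics at $0$, so that one action stays there and the other moves each way with probability $2\e$. The policy that heads for $0$ and stays has $\E\tau\le n/(4\e)$. With $\g=1-\e/n$ we get $\E\g^{\tau+1}\ge1-(1-\g)\E[\tau+1]\ge2/3$. Hence $\lbff/\lus\ge4n/9$ for small $\e$.

\paragraph{The hypercube at a fixed discount}
Take the dynamics and policy of Theorem \ref{thm:cube} with an arbitrary $\g$, and put $\beta=(1-\g)/(\g\e)$. The number $|s|$ of ones drops by one with probability $\e|s|/d$, so
\begin{equation}\label{eq:hit}
\E_s\g^\tau=\prod_{i=1}^{|s|}\Big(1+\frac{\beta d}i\Big)^{-1}\ge\exp\Big(-d\int_0^1\log(1+\beta/t)\,dt\Big).
\end{equation}
For $\beta=1/20$ the integral is less than $0.202$, which gives $\lbff/\lus\ge\g^2(4/3)^d$. The gain is exponential in the dimension with $\g$, $\e$ and $N$ all fixed.

\subsection{The hypotheses are needed}

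\begin{proposition}\label{prop:unstable}
In each of the following cases there is a two-action problem with a unique optimal policy for which $\lbff<0$.
\begin{enumerate}
\item[(a)] $\St=\Z_n$, the closed loop is affine, and the walk moves to $s\pm1$ with probabilities $c_\pm\e$. Here $c_+>c_->0$ and $n\ge3$ are arbitrary subject to $\cos(2\pi/n)>c_-/c_+$, and $\e$ is small.
\item[(b)] $\St=\Z_2\times\Z_3$ and the walk is symmetric.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:unstable}. In (a) the optimal policy moves against the mean drift of the behavior policy. Any such drift, however weak, allows instability on a long enough cycle.

\section{Conclusion}

The action mismatch in BFF replaces the transpose of the controlled dynamics by the transpose of the behavior walk. For a symmetric walk, with affine feedback or with small steps on a cycle, this makes the convergence rate independent of the state space. The gain over exact double sampling can be of the order of the number of states, and no more. Global convergence for control, nonuniform behavior policies and function approximation are not covered here.

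\appendix
\section*{Appendices}

Permuting the actions separately at each state does not change $\bP$. We therefore take $\A=\{0,\dots,N-1\}$ and $\pi\equiv0$. For a table $u$ put $V=u(\cdot,0)$ and $W=\sum_au(\cdot,a)$. Since
\[
(\hG^\top x)(\cdot,a)=x(\cdot,a)-\g\one\{a=0\}\,\bP^\top\sum_bx(\cdot,b),
\]
the table $u'=\hM u$ has components
\begin{equation}\label{eq:comp}\tag{$\ast$}
\begin{aligned}
V'&=(I-\g P)V-\g\bP^\top(W-N\g\bP V),\\
W'&=(I-\g\bP^\top)(W-N\g\bP V),\\
u'(\cdot,a)&=u(\cdot,a)-\g P^aV\qquad(a\ne0).
\end{aligned}
\end{equation}
By the Neumann series, $G^{-1}$ and $\hG^{-1}$ are nonnegative matrices with row sums $1/(1-\g)$.

\section{Proof of Theorem \ref{thm:bench}}\label{app:bench}

We use the fact that a positive eigenvector of a nonnegative matrix belongs to its spectral radius. Let $G_0$ be the matrix $G$ of a one-state problem, so $(G_0y)_a=y_a-\g y_0$. Put $y_0=1$ and $y_a=\g/(1-\lam_0)$ for $a\ne0$. Then $x=G_0y$ has $x_0=1-\g$ and $x_a=\lam_0y_a$ for $a\neq0$. The equation $G_0^\top x=\lam_0y$ holds trivially at $a\ne0$, and at $a=0$ it is \eqref{eq:lam0}. In particular $\|G_0^{-1}\|_2^2=1/\lam_0$. We regard $x$ and $y$ also as tables that are constant in $s$.

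\emph{(a)} Since $\bP$ is doubly stochastic, $G$ and $\hG^\top$ act on such tables as $G_0$ and $G_0^\top$. Hence $\hM y=\lam_0y$. As $\hM^{-1}\ge0$ and $y>0$, the spectral radius of $\hM^{-1}$ is $1/\lam_0$.

For control, let $\delta$ be the Bellman optimality residual of $Q$, and form $\hG$ with the greedy policy of $Q$. Then $Nn\,\E[F]=-\hG^\top\delta$. The row sums of $\hG^{-\top}$ are $1+\g N/(1-\g)$ at greedy entries and $1$ elsewhere, so they are at most $N/(1-\g)$. Combine this with the contraction bound $\|Q-Q^*\|_\infty\le\|\delta\|_\infty/(1-\g)$.

\emph{(b)} We have $\|Gy\|_2^2=\lam_0\|y\|_2^2$, so $\lus\le\lam_0$. Equality forces $My=\lam_0y$. Conversely $My=\lam_0y$ gives equality, because $M^{-1}\ge0$. The table $My-\lam_0y=(G-\hG)^\top x$ vanishes for $a\ne0$, and for $a=0$ it equals
\[
-\g\sum_ax_a\big((P^a)^\top\one-\one\big)=-\g(x_0-x_1)(P^\top\one-\one).
\]
Since $x_1<\lam_0<x_0$, it vanishes exactly when $P$ is doubly stochastic.

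For the lower bound, given a table $w$, put $\mu_a=\max_s|w(s,a)|$. Then $|G^{-1}w|\le G_0^{-1}\mu$ at every state, and $\|\mu\|_2\le\|w\|_2$. Thus $1/\lus=\|G^{-1}\|_2^2\le n/\lam_0$.

\emph{(c)} Let $o$ be the absorbing state, let $v(s)=\E_s\g^\tau$, and set
\begin{equation}\label{eq:ell}
\ell(s,a)=\g(P^av)(s)+(1-\g)\one\{(s,a)=(o,0)\}.
\end{equation}
Then $\ell(\cdot,0)=v$ and $G\ell=(1-\g)e_{o,0}$. The average entry of $\ell$ is at least $\E\g^{\tau+1}$, so $\|\ell\|_2^2\ge Nn(\E\g^{\tau+1})^2$. Now use $\lus\le(1-\g)^2/\|\ell\|_2^2$ and \eqref{eq:lam0b}. \qed

\section{Proof of Theorem \ref{thm:affine}}\label{app:affine}

Expand functions on $\St$ in characters, $f=\sum_\chi f_\chi\chi$, and put $\|f\|_A=\sum_\chi|f_\chi|$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|f\|_\infty\le\|f\|_A\le\|f\|_2 .
\]
For an affine closed loop, $P\chi=\E[\chi(\xi)\,\chi\circ\Phi]$, and $\chi\circ\Phi$ is again a character. Therefore
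\begin{equation}\label{eq:wiener}
\|Pf\|_A\le\|f\|_A .
\end{equation}
This is the only property of the closed loop that we use.

By symmetry, $\g\bP\chi=\g\bP^\top\chi=z\chi$ for a real number $z=z_\chi\in[-\g,\g]$. By \eqref{eq:comp}, the table $u^+=(I-h\hM)u$ satisfies
\begin{equation}\label{eq:fourier}
\begin{aligned}
V^+_\chi&=(1-h-hNz^2)V_\chi+hzW_\chi+h\g(PV)_\chi,\\
W^+_\chi&=(1-h(1-z))W_\chi+hNz(1-z)V_\chi .
\end{aligned}
\end{equation}
The first coefficient in each line is nonnegative, since $h\le1/(N+1)$. Put $q=1-\lam_0>\g$ and
\[
\mathcal L(u)=\sum_\chi\Big(|V_\chi|+\frac{|z_\chi|}{q-z_\chi}|W_\chi|\Big).
\]
Take absolute values in \eqref{eq:fourier}, sum with these weights, and apply \eqref{eq:wiener}. In the resulting bound on $\mathcal L(u^+)$, the coefficient of $|W_\chi|$ is
\[
h|z|+\frac{|z|}{q-z}\big(1-h(1-z)\big)=\frac{|z|}{q-z}(1-h\lam_0).
\]
The coefficient of $|V_\chi|$ is
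\[
1-h-hNz^2+h\g+hNz^2\,\frac{1-z}{q-z}=1-h(1-\g)+h\,\frac{N\lam_0z^2}{q-z}.
\]
By \eqref{eq:lam0}, the last fraction is at most $N\lam_0\g^2/(q-\g)=q-\g$. So this coefficient is at most $1-h\lam_0$, and
\[
\mathcal L(u^+)\le(1-h\lam_0)\mathcal L(u).
\]

The weights are at most $\g/(q-\g)=(N\lam_0)^{-1/2}$, and $\|W\|_2\le\sqrt N\|u\|_2$. Hence $\mathcal L(u)\le2\lam_0^{-1/2}\|u\|_2$. This proves \eqref{eq:affine} for the entries with $a=0$. For $a\ne0$ we have $u^+(\cdot,a)=(1-h)u(\cdot,a)+h\g P^aV$, and \eqref{eq:affine} follows by induction on $m$ because $1-h+h\g\le1-h\lam_0$.

Finally, \eqref{eq:affine} gives $|1-h\lam|\le1-h\lam_0$ for every eigenvalue $\lam$ of $\hM$, so $\re\lam\ge\lam_0$. Equality is attained by Theorem \ref{thm:bench}(a). \qed

\section{Proofs of Lemma \ref{lem:cycle} and Theorem \ref{thm:cycle}}\label{app:cycle}

\subsection{Proof of Lemma \ref{lem:cycle}}

The first two steps adapt the classical arguments of \cite{msw,mps}. We give them in full because the rates $b_s^\pm$ may vanish.

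\paragraph{Step 1: sign changes}
For a real function $f$ on $\Z_n$, let $Z^-(f)$ be the number of sign changes around the cycle after the zeros are deleted. Let $Z^+(f)$ be the largest number obtainable by giving signs to the zeros. Then $Z^-$ is lower semicontinuous, and $Z^+(f)=\limsup_{f'\to f}Z^-(f')$. Call $f\ne0$ \emph{regular} if $Z^+(f)=Z^-(f)$. Equivalently, the two neighbors of every zero have strictly opposite signs.

Let $\mathcal M$ be the set of real matrices whose off-diagonal entries are nonpositive and supported on pairs of neighbors, and which have all row sums positive or all column sums positive. These are nonsingular M-matrices, so their principal submatrices have nonnegative inverses. We claim that
\begin{equation}\label{eq:vd}
Z^-(Bf)\ge Z^-(f)\quad\text{and}\quad Z^+(Bf)\ge Z^+(f)\qquad(B\in\mathcal M).
\end{equation}
Let $E$ be a maximal run on which $f>0$. Then $(Bf)_E\ge B_{EE}f_E$. If $(Bf)_E\le0$, applying $B_{EE}^{-1}$ would give $f_E\le0$. So $Bf>0$ at some point of $E$, and likewise for negative runs. Marking one such point in each run proves the first inequality. The second follows by taking upper limits.

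We also claim that
\begin{equation}\label{eq:strict}
Z^-((\beta-\Delta)f)>Z^-(f)\qquad\text{if $f\ne0$ is not regular.}
\end{equation}
Such an $f$ has a maximal block of zeros that either lies between equal signs, or has length at least two and lies between opposite signs. At each end of this block, $(\beta-\Delta)f$ has the sign opposite to that of the adjacent run. Adding these ends to the marked points creates two more sign changes.

\paragraph{Step 2: complex eigenvectors wind}
For a complex function $w$ put $\omega_s(w)=\im\big(\overline{w(s)}\,w(s+1)\big)$. Say that $w$ \emph{winds} if the numbers $\omega_s(w)$ are all positive or all negative.

If $\re(e^{i\phi}w)$ is regular for every $\phi$, then $w$ winds. Indeed, $w$ has no zero, for otherwise some $\phi$ would give two adjacent zeros. The function $\im(\overline{w(s)}\,w)$ is then regular and vanishes at $s$. Its values at $s+1$ and $s-1$ are $\omega_s(w)$ and $-\omega_{s-1}(w)$, so $\omega_s(w)\omega_{s-1}(w)>0$.

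Choose $\rho\in(0,1)$ with $\rho+1/\rho=\beta+2$, and put $R=\rho^{-1/2}(I-\rho T)$. Then $R,R^\top\in\mathcal M$ and $\beta-\Delta=RR^\top=R^\top R$. We prove the following.

\medskip\noindent
\emph{Claim. If $B\in\mathcal M$, $w\ne0$ and $(\beta-\Delta)Bw=\nu w$ with $\nu\notin\mathbb R$, then $w$ and $R^{-1}w$ wind.}
\medskip

Put $f_\phi=\re(e^{i\phi}w)$, $\alpha=\arg\nu$ and $k(\phi)=Z^-(f_\phi)$. No $f_\phi$ vanishes identically, since $\nu$ is not real. We have $(\beta-\Delta)Bf_\phi=|\nu|f_{\phi+\alpha}$, so $k(\phi+\alpha)\ge k(\phi)$ by \eqref{eq:vd}. The angles $\phi-m\alpha$ with $m\ge0$ come arbitrarily close to $\phi+\alpha$ modulo $2\pi$. Lower semicontinuity then gives $k(\phi+\alpha)\le k(\phi-m\alpha)\le k(\phi)$ for a suitable $m$. Thus $k(\phi+\alpha)=k(\phi)$ for all $\phi$, and
\[
Z^-(f_\phi)=Z^-(Bf_\phi)=Z^-((\beta-\Delta)Bf_\phi).
\]
By \eqref{eq:strict}, $Bf_\phi$ is regular. Hence
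\[
Z^+(R^{-1}f_\phi)\le Z^+(f_\phi)\le Z^+(Bf_\phi)=k(\phi).
\]
Also $|\nu|R^{-1}f_\phi=R^\top Bf_{\phi-\alpha}$, so $Z^-(R^{-1}f_\phi)\ge k(\phi-\alpha)=k(\phi)$. Therefore $f_\phi$ and $R^{-1}f_\phi$ are regular for all $\phi$, which proves the claim.

\paragraph{Step 3: the area identity}
Let $(\beta-\Delta)(\beta-L)v=\nu v$ with $v\ne0$ and $\nu\notin\mathbb R$. Put $D=T-I$. Then $DL=L'D$, where
\[
L'f(s)=b^+_{s+1}f(s+1)-(b^+_s+b^-_{s+1})f(s)+b^-_sf(s-1)
\]
has zero column sums. So $\beta-L$ and $\beta-L'$ both belong to $\mathcal M$. As $v$ is not constant, $Dv$ is an eigenvector of $(\beta-\Delta)(\beta-L')$ for $\nu$. By the claim, the four functions $v$, $Dv$, $\tilde v=R^{-1}v$ and $D\tilde v$ all wind.

We check that they wind in the same direction. After conjugating $v$ and $\nu$ if necessary, $\tilde v$ winds positively. Let $s$ maximize $|\tilde v|$, and scale so that $\tilde v(s)=1$. Then $\tilde v(s\pm1)$ lie in the closed unit disk, with $\im\tilde v(s+1)>0>\im\tilde v(s-1)$. So $D\tilde v(s-1)$ is in the open first quadrant and $D\tilde v(s)$ is in the open second quadrant. Hence $D\tilde v$ winds positively.

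Let $J=(T-T^{-1})/(2i)$, and take inner products conjugate-linear in the first argument. Twice the signed area of the polygon $w$ is
\[
\mathcal A(w):=\sum_s\omega_s(w)=\langle Jw,w\rangle .
\]
Circulant matrices commute and $R^\top R=\beta+D^\top D$, so
\begin{equation}\label{eq:area}
\mathcal A(v)=\beta\mathcal A(\tilde v)+\mathcal A(D\tilde v)>0 .
\end{equation}
Thus $v$ winds positively, and so does $Dv$ by the argument at the point of largest modulus.

Now pair the equation $(\beta-L)v=\nu(\beta-\Delta)^{-1}v$ with $Jv$:
\[
\nu\mathcal A(\tilde v)=\beta\mathcal A(v)-\langle Jv,Lv\rangle .
\]
Since $Jv(s)=(Dv(s)+Dv(s-1))/(2i)$ and $Lv(s)=b_s^+Dv(s)-b_s^-Dv(s-1)$,
\[
-\re\big(\overline{Jv(s)}\,Lv(s)\big)=\tfrac12(b_s^++b_s^-)\,\omega_{s-1}(Dv).
\]
Together with \eqref{eq:area} this gives
\[
(\re\nu-\beta^2)\,\mathcal A(\tilde v)=\beta\mathcal A(D\tilde v)+\frac12\sum_s(b_s^++b_s^-)\,\omega_{s-1}(Dv)>0 .
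\]
So every nonreal eigenvalue has $\re\nu>\beta^2$.

\paragraph{Step 4: real eigenvalues}
The matrix $(\beta-L)^{-1}(\beta-\Delta)^{-1}$ is entrywise positive with Perron vector $\one$. Hence $\beta^2$ is an algebraically simple eigenvalue of $(\beta-\Delta)(\beta-L)$, and it is not an eigenvalue modulo constants. By Step 3, no eigenvalue modulo constants lies on the line $\re\nu=\beta^2$. This applies to $(1-t)\Delta+tL$ in place of $L$, for every $t\in[0,1]$. At $t=0$ all these eigenvalues lie to the right of the line. By continuity they do so at $t=1$. \qed

\subsection{Proof of Theorem \ref{thm:cycle}}

We first reduce the eigenvalue problem to the state space; this does not use symmetry. Let $\re\lam<\lam_0$ and $q=1-\lam$, so that $|q|>\g$. Then $\lam$ is an eigenvalue of $\hM$ if and only if
\begin{equation}\label{eq:pencil}
(q-\g\bP^\top)(q-\g P)V=N\g^2\lam\,\bP^\top\bP V\qquad\text{for some }V\ne0 .
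\end{equation}
To see this, put $g=W-N\g\bP V$. By \eqref{eq:comp}, the equations $V'=\lam V$ and $W'=\lam W$ read
\[
(q-\g P)V=\g\bP^\top g,\qquad(q-\g\bP^\top)g=N\g\lam\bP V .
\]
Eliminating $g$ gives \eqref{eq:pencil}. An eigenvector has $V\ne0$ by the last line of \eqref{eq:comp}, since $\lam\ne1$. Conversely, a solution of \eqref{eq:pencil} determines $g$, and thus an eigenvector of the map induced by $\hM$ on pairs $(V,W)$. As $u\mapsto(V,W)$ is onto, $\lam$ is an eigenvalue of $\hM$.

Suppose the theorem fails along a sequence $\e\to0$, with eigenvalues $\lam$ such that $\re\lam<\lam_0$. We pass to subsequences freely. Since $P\le N\bP$ entrywise, $P=I+\e L$ with $L$ as in Lemma \ref{lem:cycle} and $b_s^\pm\le N$. We may assume that $L$ converges. Put
\[
x=\frac{1-\g-\lam}{\g\e},\qquad\nu=\frac{N\lam}{\e^2},\qquad c=\frac{N\g}\e,
\]
and let $x_0$ be the value of $x$ at $\lam_0$. By \eqref{eq:lam0} and \eqref{eq:lam0b},
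\begin{equation}\label{eq:x}
\re x>x_0=\frac{\sqrt{N\lam_0}}\e\ge\frac{1-\g}\e\ge\frac1H,\qquad\nu-x_0^2=c\,(x_0-x).
\end{equation}
Equation \eqref{eq:pencil} becomes
\begin{equation}\label{eq:pencil2}
(x-\Delta)(x-L)V=\nu(I+\e\Delta)^2V .
\end{equation}
Here $V$ is not constant, for otherwise $\lam$ would solve \eqref{eq:lam0}. So \eqref{eq:pencil2} has a nonzero solution modulo constants.

\emph{Case 1: $x$ is bounded.} Then $\nu$ is bounded by \eqref{eq:pencil2}. By \eqref{eq:x}, $\g\to1$, so $c\to\infty$ and $x-x_0\to0$. Let $\beta\ge1/H$ be the common limit of $x$ and $x_0$. The limit of $\nu$ is an eigenvalue of $(\beta-\Delta)(\beta-L)$ modulo constants, and its real part is at most $\beta^2$ by \eqref{eq:x}. This contradicts Lemma \ref{lem:cycle}.

\emph{Case 2: $|x|\to\infty$.} The number $\kappa=\nu/x^2-1$ is an eigenvalue, modulo constants, of
\[
(I+\e\Delta)^{-2}(I-\Delta/x)(I-L/x)-I=-\frac{\Delta+L}x-2\e\Delta+O(\theta^2),\qquad\theta=|x|^{-1}+\e .
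\]
In particular $\kappa\to0$. By \eqref{eq:x},
\[
\kappa=(x_0-x)\,\frac{c+x+x_0}{x^2},\qquad|c+x+x_0|\ge|x| .
\]
Hence $x_0/x\to1$, and the arguments of $x$ and $c+x+x_0$ tend to $0$. Let $t\in[0,1]$ be the limit of $1/(|x|\theta)$. Then $\kappa/\theta$ tends to an eigenvalue, modulo constants, of $-(tL+(2-t)\Delta)$. Since $tL+(2-t)\Delta$ is an irreducible Markov generator, that eigenvalue has positive real part. It follows that $\re(x_0-x)>0$ eventually, which contradicts \eqref{eq:x}.

Thus $\lbff\ge\lam_0$ for small $\e$, and Theorem \ref{thm:bench}(a) gives equality. \qed

\section{Proof of Theorem \ref{thm:cube}}\label{app:cube}

Under the behavior policy each coordinate flips with probability $\e/(2d)$, so the walk is symmetric. Under $\pi\equiv0$ the state is mapped by the identity or by a coordinate projection, so the closed loop is affine. By \eqref{eq:hit} with $\beta=1/d$, we have $v(s)=\E_s\g^\tau=1/(|s|+1)$. Define $\ell$ by \eqref{eq:ell} with $o=0$. Then $Q^\pi=Q_0+\ell$. Since $P^1v\le v$,
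\begin{equation}\label{eq:gap}
Q^\pi(s,0)-Q^\pi(s,1)\ge5 .
\end{equation}
So $Q^\pi=Q^*$, and the initial error is $-\ell$. We also have
\[
\|\ell\|_2\ge\frac{\sqrt n}{d+1},\qquad\|G\ell\|_2=1-\g\le\frac1{d+1},\qquad\lam_0\ge\frac{\e^2}{2(d+1)^2}.
\]
We treat evaluation first. Let $u_m=Q_m-Q^*$ and $\bar u_m=\E u_m$. Note that $h=\eta/(2n)\le1/8$.

\paragraph{The mean of US}
By Jensen's inequality, $\sum_a\|P^aV\|_2^2\le2\|V\|_2^2$. So $\|G\|_2\le1+\sqrt2$, and the eigenvalues of $hM$ lie in $[0,1]$. For $\mu\in[0,1]$ we have $0\le1-(1-\mu)^m\le\sqrt{m\mu}$. Hence, for $\eta\le1$ and $m\le n^2/8$,
\begin{equation}\label{eq:usmean}
\|\bar u_m+\ell\|_2\le\sqrt{mh}\,\|G\ell\|_2\le\sqrt{mh/n}\,\|\ell\|_2\le\tfrac14\|\ell\|_2 .
\end{equation}
This proves (c), because $\E\|u_m\|_2\ge\|\bar u_m\|_2$. Moreover $\|G\bar u_m\|_2$ is nonincreasing in $m$, so $\|\bar u_m\|_\infty\le\|G\bar u_m\|_2/(1-\g)\le1$ for all $m$.

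\paragraph{The mean of BFF}
By Theorem \ref{thm:affine},
\begin{equation}\label{eq:bffmean}
\|\bar u_m\|_2\le2\sqrt{2n/\lam_0}\;e^{-\lam_0mh}\,\|\ell\|_2 .
\end{equation}
For $\eta=d^{-10}$ and $m\ge nd^{14}$ we have $\lam_0mh=\Omega(d^2)$, so the right side is $e^{-\Omega(d^2)}\|\ell\|_2$.

We show that $\|\bar u_m\|_\infty\le1$ here too. Let $\mathcal C$ be the cone of tables with $V_\chi\ge0$ and $W_\chi\ge0$ for all $\chi$. A character involving $k$ coordinates has $z_\chi=\g(1-\e k/d)\ge0$, and $P$ maps it to a convex combination of characters. By \eqref{eq:fourier}, $I-h\hM$ preserves $\mathcal C$. The table $\hM\ell=(1-\g)\hG^\top e_{0,0}$ has $V_\chi=W_\chi=(1-\g)(1-z_\chi)/n$, so it lies in $\mathcal C$. Hence so do
\[
-\bar u_m=h\sum_{i\ge m}(I-h\hM)^i\hM\ell\qquad\text{and}\qquad\ell+\bar u_m=h\sum_{i<m}(I-h\hM)^i\hM\ell .
\]
The Fourier coefficients of $-\bar u_m(\cdot,0)$ therefore lie between $0$ and $v_\chi$. This gives $\|\bar u_m(\cdot,0)\|_\infty\le\sum_\chi v_\chi=v(0)=1$. The bound for action $1$ follows by induction from the last line of \eqref{eq:comp}.

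\paragraph{Fluctuations}
Let $B$ be $M$ or $\hM$, according to the algorithm, and let $\eta\le d^{-10}$. Then
\[
u_m-\bar u_m=\sum_{i<m}(I-hB)^{m-1-i}\xi_i,
\]
where $\xi_i$ is the update $-\eta F_i$ minus its conditional mean. Fix an entry of the table, and let $w_k$ be the corresponding row of $(I-hB)^k$. With $K=2/\lam_0=O(d^2)$ we have
\begin{equation}\label{eq:rows}
\|w_k\|_2\le K,\qquad h\sum_{k\ge0}\|w_k\|_2^2\le K^2 .
\end{equation}
For BFF this follows from \eqref{eq:affine}. For US, $\|w_k\|_2\le1$, and $h\sum_k(I-hM)^{2k}\preceq M^{-1}=G^{-1}G^{-\top}$, whose diagonal entries are at most $(1-\g)^{-2}$.

Put $\zeta=d^{-2}$, and let $\sigma$ be the first $m$ with $\|u_m-\bar u_m\|_\infty>\zeta$. For $i<\sigma$ we have $\|u_i\|_\infty\le2$. At $Q^*$ the sampled residual is $\g(v(s_1)-P^av(s))\in[-1,1]$, so $|j_i|\le5$. For fixed $m$ consider the sum of martingale differences
\[
X=\sum_{i<m}\one\{i<\sigma\}\,w_{m-1-i}\cdot\xi_i .
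\]
Its terms are bounded by $20\eta K$. In both algorithms $(s,a)$ and $s'$ have uniform marginals. So the conditional variance of the term with row $w$ is at most
\[
25\eta^2\big(2\,\E[w(s,a)^2]+2\,\E[w(s',0)^2]\big)\le\frac{75\eta^2}n\|w\|_2^2=150\,\eta h\|w\|_2^2 .
\]
By \eqref{eq:rows} these variances sum to at most $150\eta K^2$.

Freedman's inequality \cite{freedman} states that a sum of martingale differences bounded by $b$, with total conditional variance at most $\Sigma$, exceeds $\zeta$ in absolute value with probability at most $2\exp(-\zeta^2/(2\Sigma+2b\zeta))$. Therefore
\[
\mathbb P(|X|>\zeta)\le2\exp\Big(-\frac{\zeta^2}{340\,\eta K^2}\Big)=e^{-\Omega(d^2)} .
\]
On the event $\sigma=m$, the sum $X$ is the chosen entry of $u_m-\bar u_m$. A union bound over the $2n$ entries and over $m\le n^2$ gives $\mathbb P(\sigma\le n^2)=o(1)$.

On the complementary event, for all $m\le n^2$,
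\[
\|u_m-\bar u_m\|_2\le\sqrt{2n}\,\zeta=O(1/d)\,\|\ell\|_2 .
\]
With \eqref{eq:usmean} and \eqref{eq:bffmean}, this proves (a) and (b) for evaluation. On the same event $\|u_m\|_\infty\le2$, so by \eqref{eq:gap} the greedy policy is always $\pi$. The control iterates driven by the same samples therefore coincide with the evaluation iterates. \qed

\section{Proof of Proposition \ref{prop:unstable}}\label{app:unstable}

Let $P^a=I+\e L^a$ for Markov generators $L^0$ and $L^1$, and put $\bar L=(L^0+L^1)/2$. The reward $r(s,a)=-a$ makes $\pi\equiv0$ the unique optimal policy. Take $\g=1/(1+\beta\e)$ and $\lam=\e^2\nu/N$. Then \eqref{eq:pencil} holds exactly when
\[
\det\big[(x-\bar L^\top)(x-L^0)-\nu\bP^\top\bP\big]=0,\qquad x=\beta-\frac{\e\nu}{N\g}.
\]
As $\beta,\e\to0$, this polynomial in $\nu$ converges to $\det(\bar L^\top L^0-\nu)$. By Hurwitz's theorem it suffices to find an eigenvalue of $\bar L^\top L^0$ with negative real part.

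\emph{(a)} Take $L^0=2c_-(T^{-1}-I)$ and $L^1=2c_+(T-I)$. With $\theta=2\pi/n$, the character $e^{i\theta s}$ is an eigenvector with eigenvalue
\[
2c_-\,|1-e^{i\theta}|^2\,(c_--c_+e^{-i\theta}),
\]
whose real part is negative by assumption.

\emph{(b)} Let $\Pi$ average over the $\Z_3$ coordinate, and let $U$ average over all six states. Let $v$ equal $(2,-1,-1)$ on one coset of $\Z_3$ and $(-2,1,1)$ on the other. Let $K$ be the deterministic transition matrix that sends $s$ to the maximizer of $v$ if $v(s)>0$, and to the minimizer otherwise. Then $\Pi v=0$ and $(I-\Pi)Kv=\frac43v$, so $(I-\Pi)(I-K)v=-\frac13v$. For $t>0$ put
\[
L^0=t(K-I),\qquad\bar L=(\Pi-I)+3t(U-I),\qquad L^1=2\bar L-L^0 .
\]
The matrix $L^1$ is a generator because $6U\ge K$ entrywise, and $\bar L$ generates a symmetric walk. As $t\to0$, $\bar L^\top L^0/t$ tends to $(I-\Pi)(I-K)$. So for small $t$ it has an eigenvalue with negative real part. \qed

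\end{document}
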